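# Lower Bounds for Biorthogonal Bayesian Inference in Discretely Observed Continuous Time Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing the generator of a continuous-time Markov chain through real eigenvalues and their left and right eigenvectors leads to Gibbs sweeps whose cost does not depend on the number $n$ of observations. We show that the number of sweeps must depend on $n$, whatever the prior. For each $m\ge3$ and large $n$ we give two $m$-state queues with distinct real eigenvalues and rates bounded below. Consider a sampler that updates one eigenvalue at a time with the eigenvectors held fixed. If, at both queues, its draws stay within $\epsilon\le cn^{-1/4}$ of the truth and bracket the slowest relaxation rate, it needs at least order $n^{(m-3)/4}/\epsilon$ sweeps. A stationary Gibbs sampler needs the square of this, which is $n^{(m-1)/2}$ up to logarithms at near-parametric accuracy. Both orders are sharp for this pair.

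We also find the contraction rate of the joint pseudo-posterior of Tang, Astfalck & Dunson, with fixed Gaussian eigenvector priors and penalties that tighten at suitable polynomial rates. Over generators with real eigenvalues and rates bounded above and below, the worst-case rate is exactly $n^{-2/(m+2)}$. At such a generator whose largest Jordan block has size $k\ge2$, it is exactly $n^{-2/(k+3)}$. If this block is the only repetition in the spectrum, it splits into $k$ spurious eigenvalues at deterministic positions, and some credible intervals have limiting coverage zero.

## 1 Introduction

A continuous-time Markov chain (CTMC) is usually recorded on a time grid, and its jumps are not seen. The standard Bayesian treatment imputes the missing path (Bladt & Sørensen, 2005), at a cost per sweep that grows with the number $n$ of observations. A spectral parametrization of the generator avoids the imputation (Crommelin & Vanden-Eijnden, 2006). Tang, Astfalck & Dunson (2025) build on this a pseudo-posterior and a Gibbs sampler that alternates between real eigenvalues and their eigenvectors. They report a cost that barely depends on $n$. They also give a Bernstein–von Mises theorem for the transition matrix and a $\sqrt n$ limit theorem for the spectral parameters of a fixed generator. We ask whether these properties can hold throughout the model, perhaps after a change of prior, tuning or blocking.

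Earlier lower bounds for Markov chain Monte Carlo suggest where to look. Johndrow et al. (2019) show that two data augmentation samplers for imbalanced binary data have conductance at most $n^{-1/2}$, up to logarithms, because their steps shrink faster than the posterior. Bandeira et al. (2023) obtain slow cold starts in high dimensions from Gaussian priors. These arguments analyze specified posteriors, so they leave open whether another prior would remove the difficulty. We use the same comparison of step size with width, but obtain the width from Le Cam's two-point argument (Tsybakov, 2009). The resulting bound holds for every prior, and its exponent grows with the number of states.

The step size is governed by the conditioning of eigenvectors. Davies (2007) asked how well conditioned a diagonalizable approximation to a matrix can be. Banks et al. (2021) showed that an $m\times m$ matrix of norm one is within $\epsilon$ of a complex matrix with eigenvector condition number at most $4m^{3/2}(1+1/\epsilon)$. When the eigenvalues must be real, the correct order near a Jordan block of size $k$ is instead $\epsilon^{-(k-1)/2}$, the exponent in Davies' earlier upper bound. Related divergence is familiar for real tensor decompositions (Stegeman, 2006; de Silva & Lim, 2008) and for tridiagonal Toeplitz matrices (Trefethen & Embree, 2005). We know of no earlier work deriving sampling lower bounds or posterior contraction rates from it.

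We make two contributions. The first is computational. On an explicit pair of queues depending on $n$, we bound from below the number of sweeps that an alternating sampler needs to be accurate and to cover the slowest relaxation rate. At near-parametric accuracy, and up to logarithms, a stationary Gibbs sampler needs $n^{(m-1)/2}$ sweeps. It still needs $n$ sweeps if all eigenvalues are drawn in one block. The second is statistical. With fixed eigenvector priors and suitably tight penalties, we determine the exact contraction rate of the joint pseudo-posterior, both in the worst case and at each defective generator with positive rates and real spectrum. For a single Jordan block we also identify the limiting bias.

Section 2 describes the model and the queues. Section 3 gives the bounds for samplers and Section 4 the contraction rates; the two can be read separately. Section 5 concludes. All proofs are in the Appendix.

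## 2 The Biorthogonal Model

### 2.1 Spectral parameters

We observe $\mathbf x_n=(x_0,\dots,x_n)$ at unit spacing from a CTMC on $\{1,\dots,m\}$, $m\ge3$. The law of $x_0$ does not depend on the generator. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

The spectral parameter is $\theta=(\Lambda,\Phi,\Psi)$. Here $\Lambda$ is diagonal with entries $1=\Lambda_1>\Lambda_2\ge\dots\ge\Lambda_m>0$. The real $m\times m$ matrices $\Phi,\Psi$ have columns $\phi_j,\psi_j$, with $\phi_1=\mathbf 1$. With $\lambda_j=\log\Lambda_j$, the reconstructed transition matrix and generator are

$$\tilde P=\sum_{j}\Lambda_j\phi_j\psi_j^\top,\qquad \tilde L=\sum_{j}\lambda_j\phi_j\psi_j^\top .$$

The slowest relaxation rate is $-\lambda_2$. We call $\theta$ *exact* if $\Psi^\top\Phi=I$, in which case $\tilde P=e^{\tilde L}$. The model imposes this only through a penalty, so we measure the error in both reconstructions:

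$$d(\theta,L)=\max\{\|\tilde P-e^{L}\|_F,\ \|\tilde L-L\|_F\}.$$

### 2.2 The pseudo-posterior

Let $\mathcal L(P)=\prod_{i=1}^nP(x_{i-1},x_i)$, let $\hat P$ maximize it over stochastic matrices, and put $\ell_n(P)=\log\{\mathcal L(\hat P)/\mathcal L(P)\}\ge0$. The joint pseudo-posterior $\Pi_n$ of Tang et al. (2025) has density proportional to $e^{-\mathcal E}$, where

$$\mathcal E(P,\theta)=\ell_n(P)+\frac\nu2\|P-\tilde P\|_F^2+\frac{\|\Psi^\top\Phi-I\|_F^2}{2\sigma_c^2}+U(\theta),\qquad U(\theta)=\sum_{j\ge2}\frac{\|\phi_j\|^2}{2\sigma_\phi^2}+\sum_{j\ge1}\frac{\|\psi_j\|^2}{2\sigma_\psi^2}. \tag{1}$$

The reference measure for $P$ is the uniform law on stochastic matrices, which is the Dirichlet prior used in their experiments. For $\theta$ it is Lebesgue measure, restricted to parameters for which $\tilde L$ has non-negative off-diagonal entries.

### 2.3 A family of queues

Let $K$ and $K'$ be the transition matrices of the maps $p\mapsto\min(p+1,m)$ and $p\mapsto\max(p-1,1)$. Put $J=\mathbf 1\mathbf 1^\top/m$ and $a=1/50$. For $0\le\rho\le1$ define

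$$L^{(\rho)}=a\{(K-I)+\rho(K'-I)+(J-I)\}. \tag{2}$$

This is a finite queue with arrival rate $a$ and service rate $a\rho$, which is reset to a uniform state at rate $a$. Its non-zero eigenvalues are

$$\lambda_j^{(\rho)}=a\left\{-2-\rho+2\sqrt\rho\,\cos\frac{(j-1)\pi}{m}\right\},\qquad j=2,\dots,m. \tag{3}$$

For $\rho>0$ they are real and distinct. For $\rho=0$ they merge into one Jordan block of size $m-1$. Moreover $\|L^{(\rho)}\|\le1/8$, and every transition probability is at least $ae^{-3a}/m$. These facts are checked in the Appendix. Thus for $\rho>0$ the queue lies in the biorthogonal model and satisfies the full-support assumption of Tang et al. (2025). Its rates are small, so the difficulties below do not come from aliasing.

## 3 Lower Bounds for Spectral Samplers

### 3.1 Definition

A *run* of $T$ sweeps is a sequence of states $\xi_0,\dots,\xi_{2T}$, computed from the data and independent random numbers. A state consists of $\theta$ and any auxiliary variables, such as $P$.

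The run is *single-site* if each odd step changes nothing but $\Lambda_2$ and each even step leaves $\Lambda_2$ unchanged. Even steps are otherwise arbitrary. They may contain the rest of a sweep, or an exact joint draw of all other coordinates. The algorithm of Tang et al. (2025) is single-site under either of its updates for $P$. The run is *blocked* if the same description holds with the whole of $\Lambda$ in place of $\Lambda_2$.

A run is *stationary Gibbs* if, given the data, it is a Markov chain whose states all have the same law $\Pi$, and each odd step is a draw from the corresponding full conditional of $\Pi$. The law $\Pi$ may depend on the data in any way.

Finally, a run is *$\epsilon$-valid at $L$* if, for data generated by $L$, the following hold together with probability at least $0.9$:

1. every state of the run satisfies $d(\theta,L)\le\epsilon$;
2. the true $\lambda_2$ lies between the smallest and largest sampled values of $\lambda_2$.

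The second requirement is weaker than coverage by any interval formed from sample quantiles.

### 3.2 Dependence on the sample size and the number of states

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $n^{-1/2}\le\rho\le c$, $\rho'=\rho+(mn)^{-1/2}$ and $0<\epsilon\le cn^{-1/4}$. Consider a run that is $\epsilon$-valid at both $L^{(\rho)}$ and $L^{(\rho')}$.*

*(i) If the run is single-site, then*

$$T\ge R=\frac{(c/\rho)^{(m-1)/2}}{\epsilon\sqrt n}.$$

*If it is also stationary Gibbs, then $T\ge R^2$.*

*(ii) If the run is blocked and $\rho=n^{-1/2}$, the same two conclusions hold with $R=c/(\epsilon\sqrt m)$.*

*(iii) For fixed $m$, $\rho=n^{-1/2}$ and $\epsilon\ge C_mn^{-1/2}$, both bounds in (i) are attained up to factors depending only on $m$, by runs designed for this pair.*

Take $\rho=n^{-1/2}$ and $\epsilon=n^{-1/2}\log n$. A single-site stationary Gibbs sampler then needs at least order $n^{(m-1)/2}/\log^2n$ sweeps. The exponent is $7/2$ for eight states and $29/2$ for thirty. The blocked sampler needs at least order $n/\log^2n$ sweeps, which up to logarithms is already the cost of imputing a latent path. For small fixed $\rho$ and $\epsilon\sqrt n$ polynomial in $m$, the bound in (i) is exponential in $m$.

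The data cannot separate the two queues, so a valid run must visit both values of $\lambda_2$. These differ by order $(n\rho)^{-1/2}$ for fixed $m$. With the eigenvectors frozen, however, $\lambda_2$ can move by only about $\epsilon\rho^{(m-2)/2}$ before the reconstruction loses its accuracy. Neither fact involves the prior.

### 3.3 A bound at every generator

The same argument applies away from the queues. For a generator with distinct real eigenvalues, let $\kappa=\|\phi_2\|\|\psi_2\|$ in an exact decomposition. This is the condition number of $\lambda_2$.

**Theorem 2.** *Let $L_0$ have positive off-diagonal entries and distinct real eigenvalues, and let $p_*$ be the smallest entry of $e^{L_0}$. There are $n_0$, $\epsilon_0$ and generators $L_n=L_0+O(n^{-1/2})$ with distinct real eigenvalues such that the following holds for $n\ge n_0$ and $\epsilon\le\epsilon_0$. Every single-site run that is $\epsilon$-valid at $L_0$ and $L_n$ has*

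$$T\ge R=\frac{c\sqrt{p_*}\,\kappa^2}{m\,\epsilon\sqrt n},$$

*where $c$ is absolute. If it is stationary Gibbs, then $T\ge R^2$.*

The Gibbs bound therefore grows as $\kappa^4$. Symmetric generators, which are those used in the simulation study of Tang et al. (2025), have $\kappa=1$. The obstruction is absent from that study.

## 4 Contraction of the Pseudo-posterior

We now set computation aside and study $\Pi_n$ itself, under the following assumptions.

**(A1)** The scales $\sigma_\phi,\sigma_\psi$ are fixed. For some fixed $b$, $0<\nu\le n^b$ and $\sigma_c\ge n^{-b}$.

**(A2)** The penalties satisfy $\nu\ge n^2$ and $\sigma_c\le n^{-2}$.

Some tightening of the kind in (A2) is needed. If all hyperparameters are fixed, the law of $\theta$ given $P$ does not depend on $n$ and cannot contract.

### 4.1 The worst-case rate

Let $\mathcal G_\gamma$ be the set of generators with real eigenvalues and off-diagonal entries in $[\gamma,1/\gamma]$. It contains all the queues if $\gamma\le a/m$.

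**Theorem 3.** *(i) Under (A1) there is $c>0$, depending only on $b,\sigma_\phi,\sigma_\psi$, such that for all $n\ge m\ge3$ and $0\le\rho\le cn^{-2/(m+2)}$,*

$$\mathbb E_{L^{(\rho)}}\,\Pi_n\Big\{d(\theta,L^{(\rho)})\le c\min\big(1,\sqrt m\,n^{-2/(m+2)}\big)\Big\}\le\frac3n .$$

*(ii) Under (A1) and (A2), for fixed $m$ and $\gamma$ there is $C$ such that*

$$\sup_{L_0\in\mathcal G_\gamma}\mathbb E_{L_0}\,\Pi_n\big\{d(\theta,L_0)>Cn^{-2/(m+2)}\big\}\to0 .$$

For $\gamma\le a/m$ the worst-case rate is thus exactly $n^{-2/(m+2)}$, even if attention is restricted to generators with distinct eigenvalues. By (i), reaching a small error $\epsilon$ on all the queues requires $n\ge(c\sqrt m/\epsilon)^{(m+2)/2}$. The slow rate is not forced by the data. The plug-in estimator $\log\hat P$ converges at rate $n^{-1/2}$ uniformly on $\mathcal G_\gamma$, and projecting it onto $\mathcal G_\gamma$ at most doubles its error.

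### 4.2 Defective generators

Tang et al. (2025) raise the question of dropping diagonalizability. The next theorem describes what their pseudo-posterior does when the truth is defective.

Its second part concerns a transition matrix $P_0=e^{L_0}$ with exactly one repeated eigenvalue $\mu$, which forms a single Jordan block of size $k$. Let $S$ be the spectral projection of $\mu$ and put $N=(P_0-\mu I)S$. With $\pi_0$ the stationary law, the Fisher information is

$$\mathcal I(E)=\sum_{p,q}\pi_0(p)\frac{E(p,q)^2}{P_0(p,q)}.$$

Let $E_0$ minimize $\mathcal I$ among real matrices with zero row sums that satisfy $\operatorname{tr}(NE)=1/2$ and $\operatorname{tr}(N^lE)=0$ for $2\le l<k$. For $y_1>\dots>y_k$ put

$$F(y)=\frac{\mathcal I(E_0)}2\|y\|^4+\frac{\|N^{k-1}\|}{\sigma_\phi\sigma_\psi}\sum_{j=1}^k\prod_{i\ne j}\frac1{|y_i-y_j|}. \tag{4}$$

**Theorem 4.** *Assume (A1) and (A2). Fix $L_0\in\mathcal G_\gamma$ whose largest Jordan block has size $k\ge2$, and put $\delta=n^{-1/(k+3)}$.*

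*(i) There are $c,C>0$ such that $\mathbb E_{L_0}\Pi_n\{c\delta^2\le d(\theta,L_0)\le C\delta^2\}\to1$.*

*(ii) Suppose $P_0$ has one repeated eigenvalue $\mu$, forming a single Jordan block. Then $F$ has a unique minimizer $y^*$. Let $\Lambda_{(1)}\ge\dots\ge\Lambda_{(k)}$ be the $k$ entries of $\Lambda$ nearest to $\mu$. Then*

$$\frac{\Lambda_{(j)}-\mu}{\delta}\to y_j^*,\qquad\frac{P-P_0}{\delta^2}\to E^*=\|y^*\|^2E_0\ne0,$$

*in the sense that the expected $\Pi_n$-mass outside any neighborhood of the limit tends to zero.*

In the setting of (ii), the pseudo-posterior confidently reports $k$ distinct time scales where there is only one. For $k=2$ the minimizer is $y^*=(t,-t)$, with $t^5=\|N\|/\{8\sigma_\phi\sigma_\psi\mathcal I(E_0)\}$. Whenever $E^*(p,q)\neq0$, equal-tailed credible intervals of fixed level for $P(p,q)$ have limiting coverage zero. The Bernstein–von Mises theorem of Tang et al. (2025) concerns the posterior of $P$ without the penalty. It therefore does not extend to the marginal of $\Pi_n$ under (A2), although $P_0$ has full support.

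The exponent comes from balancing two costs. An error $r$ costs $nr^2$ in likelihood, and real eigenvectors that achieve this error cost $r^{-(k-1)/2}$ in prior energy. In effect the Gaussian prior is a non-local prior in the sense of Johnson & Rossell (2010), with a density that vanishes exponentially at defective generators. Inverse-moment priors displace scalar posterior modes by a similar balance (Rossell & Telesca, 2017).

## 5 Conclusions

A cost per sweep that is free of $n$ does not give a total cost that is free of $n$ throughout the biorthogonal model. For samplers that alternate between eigenvalues and eigenvectors, no prior or tuning gives this together with accuracy and coverage. With fixed Gaussian eigenvector priors, the joint pseudo-posterior also has a worst-case rate that deteriorates with the number of states.

Theorems 3 and 4 do not cover prior scales that grow with $n$, or the two-stage variant that draws $P$ without the penalty. The bounds $T\ge R$ in Theorems 1 and 2 cover both. We do not claim that the blocked bound is sharp, and we give no upper bound on the mixing time of the original sampler. Moves that change eigenvalues and eigenvectors together fall outside Theorems 1 and 2, and are the natural route to a faster algorithm.

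## References

Bandeira, A. S., Maillard, A., Nickl, R. & Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381, 20220150.

Banks, J., Kulkarni, A., Mukherjee, S. & Srivastava, N. (2021). Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.* 74, 2114–2131.

Bladt, M. & Sørensen, M. (2005). Statistical inference for discretely observed Markov jump processes. *J. R. Statist. Soc. B* 67, 395–410.

Crommelin, D. T. & Vanden-Eijnden, E. (2006). Fitting timeseries by continuous-time Markov chains: a quadratic programming approach. *J. Comput. Phys.* 217, 782–805.

D'Ancona, P. & Spagnolo, S. (1998). Quasi-symmetrization of hyperbolic systems and propagation of the analytic regularity. *Boll. Unione Mat. Ital.* 1-B, 169–185.

Davies, E. B. (2007). Approximate diagonalization. *SIAM J. Matrix Anal. Appl.* 29, 1051–1064.

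de Silva, V. & Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30, 1084–1127.

Johndrow, J. E., Smith, A., Pillai, N. & Dunson, D. B. (2019). MCMC for imbalanced categorical data. *J. Am. Statist. Assoc.* 114, 1394–1403.

Johnson, V. E. & Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Statist. Soc. B* 72, 143–170.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Lyons, T. J. & Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

Rossell, D. & Telesca, D. (2017). Nonlocal priors for high-dimensional estimation. *J. Am. Statist. Assoc.* 112, 254–265.

Stegeman, A. (2006). Degeneracy in Candecomp/Parafac explained for $p\times p\times2$ arrays of rank $p+1$ or higher. *Psychometrika* 71, 483–501.

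Tang, T., Astfalck, L. & Dunson, D. (2025). Efficient Bayesian inference for discretely observed continuous time Markov chains. arXiv:2507.16756.

Trefethen, L. N. & Embree, M. (2005). *Spectra and Pseudospectra*. Princeton University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A Technical Proofs

Constants $c,C>0$ may change from line to line. We use the standard fact that holomorphic functions of a matrix, and Riesz projections onto isolated groups of eigenvalues, depend analytically on the matrix (Kato, 1966).

### A.1 Preliminaries

Since $\|K\|=\|K'\|=\sqrt2$, we have $\|L^{(\rho)}\|<6a<1/8$. Entrywise $L^{(\rho)}+3aI\ge aJ$, so $e^{L^{(\rho)}}\ge ae^{-3a}J$. Let $\nabla$ be the $(m-1)\times m$ matrix with $(\nabla f)(p)=f(p+1)-f(p)$. Direct calculation gives

$$\nabla L^{(\rho)}=aY_\rho\nabla, \tag{5}$$

where $Y_\rho$ is tridiagonal with subdiagonal $\rho$, diagonal $-2-\rho$ and superdiagonal $1$. For $\rho>0$, conjugation by $\operatorname{diag}(\rho^{i/2})$ makes $Y_\rho$ symmetric with off-diagonal entries $\sqrt\rho$. This proves (3). For $\rho=0$ it is a Jordan block.

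For generators $L,L'$ with transition matrices $P,P'$, put

$$\chi^2=\max_p\sum_q\frac{\{P(p,q)-P'(p,q)\}^2}{P'(p,q)}.$$

Let $\|\cdot\|_\infty$ denote the largest absolute row sum. Duhamel's formula gives $\|P-P'\|_\infty\le\|L-L'\|_\infty$. This and successive conditioning give

$$\chi^2\le\frac{\|L-L'\|_\infty^2}{\min_{p,q}P'(p,q)},\qquad\mathbb E_L\frac{\mathcal L(P)}{\mathcal L(P')}\le(1+\chi^2)^n. \tag{6}$$

By the inequalities of Jensen and Pinsker, if $n\chi^2\le1/8$ then the two laws of the data are within total variation distance $1/4$. For the queues with parameters $\rho$ and $r$,

$$\chi^2\le4ae^{3a}m(\rho-r)^2\le m(\rho-r)^2/8. \tag{7}$$

Finally,

$$U(\theta)\ge\sum_{j\ge2}\frac{\|\phi_j\|\|\psi_j\|}{\sigma_\phi\sigma_\psi}. \tag{8}$$

Rescaling each pair $(\phi_j,\psi_j)$ to $(t_j\phi_j,\psi_j/t_j)$ preserves exactness, $\tilde P$ and $\tilde L$. A suitable choice of the $t_j$, $j\ge2$, gives equality in (8) apart from the term in $\psi_1$.

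### A.2 Supporting Lemmas

When $\Phi$ is invertible, write $B=\Phi\operatorname{diag}(\lambda_j)\Phi^{-1}$ and $S_j=\Phi e_je_j^\top\Phi^{-1}$, so that $B=\sum_j\lambda_jS_j$. The first lemma lets us ignore the relaxation of biorthogonality.

**Lemma 1.** *Let $L$ be a generator with real eigenvalues. There are $\epsilon_0,C$ such that, if $d(\theta,L)\le\epsilon_0$, then $\Phi$ is invertible and*

$$\|B-L\|_F\le Cd(\theta,L),\qquad S_j=\Lambda_j\phi_j\psi_j^\top\tilde P^{-1},\qquad\|S_j\|\le C\|\phi_j\|\|\psi_j\|.$$

*For $L=L^{(\rho)}$ the constants are absolute.*

*Proof.* For small $\epsilon_0$ the matrix $\tilde P=\Phi\Lambda\Psi^\top$ has a bounded inverse. Hence $\Phi$ and $\Psi$ are invertible, and the statements about $S_j$ follow. Also $\tilde L\tilde P^{-1}=Be^{-B}$, and this matrix is within $Cd(\theta,L)$ of $Le^{-L}$ in Frobenius norm.

The function $z\mapsto ze^{-z}$ has an inverse $g$ that is analytic near $(-\infty,0]$. Both $B$ and $L$ have spectrum in $(-\infty,0]$, so $B=g(\tilde L\tilde P^{-1})$ and $L=g(Le^{-L})$. Local Lipschitz continuity gives the first bound.

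For the queues, $\|e^{-L}\|\le e^{1/8}$ and $\|Le^{-L}\|<0.15$. The power series of $g$ has radius $1/e$. Bounding it term by term shows that, on matrices of operator norm at most $1/4$, $g$ is Lipschitz in Frobenius norm with an absolute constant. ∎

For the next lemma put $u_j=\lambda_j/a+2$, and let $\bar u$ be the mean of $u_2,\dots,u_m$.

**Lemma 2.** *There are absolute constants $c_0,c,C$ such that the following hold when $0\le\rho\le c_0$, $0<\epsilon\le c_0$ and $d(\theta,L^{(\rho)})\le\epsilon$.*

*(i) With $s=\rho+\epsilon/\sqrt m$, we have $|\bar u+\rho|\le C\epsilon/\sqrt m$ and $\max_{j\ge2}\|S_j\|\ge(c/s)^{(m-2)/2}$.*

*Suppose further that $\epsilon\le c_0\sqrt\rho$ and $u_2\le5\sqrt\rho$. Let $\theta'$ have the same $\Phi$ as $\theta$ and satisfy $d(\theta',L^{(\rho)})\le\epsilon$.*

*(ii) If $\lambda_j'=\lambda_j$ for all $j\ge3$, then $|u_2'-u_2|\le\epsilon(C\rho)^{(m-2)/2}$.*

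*(iii) In any case, $|(u_2'-\bar u')-(u_2-\bar u)|\le C\epsilon\sqrt\rho$.*

*Proof.* The matrix $X=B/a+2I$ has eigenvalues $u_j$, with $u_1=2$. Write

$$X=K+J+E,\qquad E=\rho(K'-I)+(B-L^{(\rho)})/a.$$

By Lemma 1, $\|E\|\le1/4$ and $\|E\|_F\le C\sqrt m\,s$. We have $\operatorname{tr}(K+J)=2$, $\operatorname{tr}(K+J)^2=4$, $\operatorname{tr}(K'-I)=1-m$ and $\|K+J\|_F\le2\sqrt m$. The trace of $X$ gives the bound on $\bar u$, and the trace of $X^2$ gives

$$\sum_{j\ge2}u_j^2=2\operatorname{tr}\{(K+J)E\}+\operatorname{tr}E^2\le Cms. \tag{9}$$

If $f(1)=0$ and $\bar f$ is the mean of $f$, then

$$\|(K+J)f\|^2=\|f\|^2+\{f(m)+\bar f\}^2+(3m-1)\bar f^2\ge\|f\|^2.$$

So the $m-1$ largest singular values of $K+J$ are at least $1$. If $|u_j|\le1/4$, those of $X-u_jI$ are at least $1/2$. Their product is the norm of the adjugate of $u_jI-X$, and this adjugate equals $S_j\prod_{i\ne j}(u_j-u_i)$. Since $|u_j-u_1|\le3$,

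$$\|S_j\|\prod_{i\ge2,\ i\ne j}|u_j-u_i|\ge c^{m-2}\qquad\text{whenever }|u_j|\le1/4. \tag{10}$$

For (i), choose $j\ge2$ to minimize $|u_j|$. The eigenvalues are real, so (9) gives $|u_j|\le1/4$. Also $|u_j-u_i|\le2|u_i|$. By (9) and the arithmetic–geometric mean inequality, the product in (10) is at most $(Cs)^{(m-2)/2}$.

Under the further assumptions, $|\bar u|\le\sqrt\rho$ and $\bar u\le u_2\le5\sqrt\rho$. Hence $|u_2|\le1/4$ and

$$\prod_{i\ge3}(u_2-u_i)\le\{2(u_2-\bar u)\}^{m-2}\le(12\sqrt\rho)^{m-2}.$$

By (10), $\|S_2\|\ge(c/\rho)^{(m-2)/2}$. Put $h_j=u_j'-u_j$ and $H=X'-X=\sum_jh_jS_j$. Lemma 1 gives $\|H\|\le C\epsilon$. In case (ii) we have $H=h_2S_2$, and the claim follows.

For (iii), let $v_j=\phi_j/\|\phi_j\|$, and let $w_j$ be its component orthogonal to $v_2$. The matrix $X-u_2I$ annihilates $v_2$, so on $v_2^\perp$ it is bounded below by $1/2$. From $(X-u_2I)w_j=(u_j-u_2)v_j$ we get $\|w_j\|\le2(u_2-u_j)$ for $j\ge2$. Next, $(H-h_2I)w_j=(h_j-h_2)v_j$ and $|h_2|\le\|H\|$. Therefore $|h_j-h_2|\le4\|H\|(u_2-u_j)$. Averaging over $j\ge2$ and using $u_2-\bar u\le6\sqrt\rho$ proves (iii). ∎

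The next lemma converts a bound on step sizes into a bound on sweeps. Its second part adapts the forward–backward martingale decomposition of Lyons & Zheng (1988).

**Lemma 3.** *Consider a single-site or blocked run. Let $f$ be a function of the eigenvalues updated at odd steps, and let $z$ denote all other coordinates. Let $\mathcal A$ be a set of states such that $|f(\xi)-f(\xi')|\le w$ whenever $\xi,\xi'\in\mathcal A$ share the same $z$. Suppose that, with probability at least $1/2$, the run stays in $\mathcal A$ and the range of $f$ along it is at least $D$. Then $T\ge D/w$. If the run is stationary Gibbs, then $T\ge D^2/(128w^2)$.*

*Proof.* Only odd steps change $f$, which proves the first bound. For the second, condition on the data and define

$$G(\xi)=\{f(\xi)-\mathbb E_\Pi(f\mid z,\mathcal A)\}\,\mathbb 1_{\mathcal A}(\xi),$$

with $G=0$ when $\Pi(\mathcal A\mid z)=0$. Then $|G|\le w$ almost surely and $\mathbb E_\Pi(G\mid z)=0$.

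Given the past, $\xi_{2t-1}$ has law $\Pi(\cdot\mid z)$. So $G(\xi_{2t-1})$, $t=1,\dots,T$, are martingale differences. A Gibbs step is reversible under $\Pi$, so given $\xi_{2t-1},\dots,\xi_{2T}$ the state $\xi_{2t-2}$ also has law $\Pi(\cdot\mid z)$. Hence $G(\xi_{2t-2})$, $t=T,\dots,1$, are martingale differences in reverse time. Let $M_1,M_2$ be the largest absolute partial sums of these two sequences. Doob's inequality gives $\mathbb EM_i^2\le4Tw^2$.

If the run stays in $\mathcal A$, the change in $f$ during sweep $t$ is $G(\xi_{2t-1})-G(\xi_{2t-2})$. The range of $f$ is then at most $2M_1+2M_2$. Averaging over the data gives $D^2/2\le\mathbb E(2M_1+2M_2)^2\le64Tw^2$. ∎

The remaining lemmas concern the pseudo-posterior. The diagonal scaling in the next proof is the device used to construct quasi-symmetrizers (D'Ancona & Spagnolo, 1998).

**Lemma 4.** *(i) For $0<r\le1$, $L^{(r)}$ has an exact decomposition with $\|\phi_j\|\|\psi_j\|\le Cm^{3/2}r^{-(m-2)/2}$ and $U\le Cm^3r^{-(m-2)/2}$. Here $C$ depends only on $\sigma_\phi,\sigma_\psi$.*

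*(ii) Fix $m$ and $\gamma$. For all small $r$, uniformly over $L_0\in\mathcal G_\gamma$, there is an exact $\theta^*$ with $\|\tilde L(\theta^*)-L_0\|_F\le Cr$ and $U(\theta^*)\le Cr^{-(m-2)/2}$. If the largest Jordan block of $L_0$ has size $k$, the last bound can be replaced by $Cr^{-(k-1)/2}$, with constants depending on $L_0$.*

*Proof.* Let $L$ be an irreducible generator with stationary law $\pi$. Let $G$ be an $(m-1)\times m$ matrix with $G\mathbf 1=0$ and right inverse $G^+$. Suppose $GL=VHV^{-1}G$ with $H$ symmetric. After absorbing an orthogonal factor into $V$, we may take $H$ diagonal and ordered. Put

$$\Phi=\big[\mathbf 1,\ (I-\mathbf 1\pi^\top)G^+V\big],\qquad\Psi=\big[\pi,\ (V^{-1}G)^\top\big].$$

Then $\Psi^\top\Phi=I$ and $\Psi^\top L=\operatorname{diag}(0,H)\Psi^\top$. The diagonal of $H$ is negative by irreducibility, so this is an exact decomposition of $L$. For $j\ge2$,

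$$\|\phi_j\|\|\psi_j\|\le2\sqrt m\,\|G\|\|G^+\|\|V\|\|V^{-1}\|.$$

The rescaling after (8) turns this into a bound on $U$.

For (i), use (5) with $G=\nabla$ and $V=\operatorname{diag}(r^{i/2})_{i\le m-1}$. Here $\|G\|\le2$, and cumulative summation gives $\|G^+\|\le m$.

For (ii), the real Schur decomposition gives a matrix $G$, whose rows are an orthonormal basis of $\mathbf 1^\perp$, such that $GL_0=YG$ with $Y$ upper triangular. Take $G^+=G^\top$. Define $Y'$ to agree with $Y$ on and above the diagonal, with $Y'(j,i)=r^{j-i}Y(i,j)$ for $i<j$. Put $L=L_0+G^+(Y'-Y)G$. Then $L\mathbf 1=0$, $GL=Y'G$ and $\|L-L_0\|_F\le Cr$, so $L$ is an irreducible generator for small $r$. With $V$ as in (i), the matrix $V^{-1}Y'V$ is symmetric, and the construction above applies.

For the last claim, choose $G$ so that $Y$ is in Jordan form, and apply the same scaling within each block. Then $\|V\|\|V^{-1}\|=r^{-(k-1)/2}$. ∎

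**Lemma 5.** *Assume (A1) and $n\ge m$. Let $\theta^*$ be exact, and let $L^*=\tilde L(\theta^*)$ have off-diagonal entries at least $\beta/m$ and eigenvalues at least $-1/\beta$. Suppose that $\mathcal E^*=\ell_n(e^{L^*})+U(\theta^*)\le n^4/\beta$. Then*

$$\Pi_n\{\mathcal E>\mathcal E^*+Cm^2\log n\}\le1/n,$$

*where $C$ depends only on $b,\beta,\sigma_\phi,\sigma_\psi$.*

*Proof.* Let $t=n^{-s}$ for a large constant $s$. Consider the set of $(P,\theta)$ such that:

- $P=(1-t)e^{L^*}+tP'$ for some stochastic $P'$;
- the free entries of $\Phi,\Psi$ are within $t$ of those of $\theta^*$;
- $\Lambda_j^*-\Lambda_j\in[(j-1)t,jt]$ for $j\ge2$.

This set has measure at least $t^{3m^2}$, and on it $\ell_n(P)\le\ell_n(e^{L^*})-n\log(1-t)$. The entries of $\theta^*$, as well as $\nu$, $\sigma_c^{-1}$ and $m$, are bounded by fixed powers of $n$. So for large $s$ the set lies in the parameter space and $\mathcal E\le\mathcal E^*+1$ on it. The normalizing constant is therefore at least $t^{3m^2}e^{-\mathcal E^*-1}$.

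If $\mathcal E>w\ge1$, then $\mathcal E\ge w-1+U/w$. Gaussian integration bounds the integral of $e^{-\mathcal E}$ over this region by $e^{1-w}(C'w)^{m^2}$. Take $w=\mathcal E^*+Cm^2\log n$ with $C$ large. ∎

Let $n_{pq}$ count the observed transitions from $p$ to $q$, and put $n_p=\sum_qn_{pq}$. Define

$$\Omega_n=\big\{|n_{pq}-n\pi_0(p)P_0(p,q)|\le(n\log n)^{1/2}\text{ for all }p,q\big\}.$$

For fixed $m$ and $\gamma$, the entries of $P_0$ are bounded below uniformly over $\mathcal G_\gamma$. Correlations then decay geometrically, and Chebyshev's inequality gives $\mathbb P(\Omega_n)\to1$ uniformly.

**Lemma 6.** *Fix $m,\gamma,C_1$, assume (A1) and (A2), and let $n^{-2/5}\le r\to0$. For large $n$ the following hold on $\Omega_n$, uniformly over $L_0\in\mathcal G_\gamma$.*

*(i) If $P=P_0+rE$ is stochastic and $\|E\|\le C_1$, then $\ell_n(P)=nr^2\{\mathcal I(E)/2+o(1)\}$.*

*(ii) If $\mathcal E(P,\theta)\le C_1nr^2$, then $\|P-P_0\|+d(\theta,L_0)\le Cr$. Moreover $\Phi$ is invertible and, with $A=\Phi\Lambda\Phi^{-1}$,*

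$$\|P-A\|+\max_j\|S_j-\phi_j\psi_j^\top\|\le Cn^{-1/2}.$$

*Proof.* On $\Omega_n$ we have $\hat P-P_0=O\{(\log n/n)^{1/2}\}=o(r)$. Also

$$\ell_n(P)=\sum_pn_p\,\mathrm{KL}\{\hat P(p,\cdot)\,\|\,P(p,\cdot)\}.$$

Taylor expansion gives (i). In case (ii), Pinsker's inequality gives $\|P-P_0\|\le Cr$.

For large $n$ we have $\mathcal E\le n$. By (1) and (A2),

$$\|P-\tilde P\|\le Cn^{-1/2},\qquad\|\Phi\|+\|\Psi\|\le Cn^{1/2},\qquad\|\Psi^\top\Phi-I\|\le Cn^{-3/2}.$$

Hence $\Phi^{-1}=(\Psi^\top\Phi)^{-1}\Psi^\top$ is within $C/n$ of $\Psi^\top$. For every diagonal $W$ it follows that

$$\|\Phi W\Phi^{-1}-\Phi W\Psi^\top\|\le Cn^{-1/2}\|W\|.$$

Taking $W=\Lambda$ and $W=e_je_j^\top$ proves the displayed claim in (ii).

Now $A$ is close to $P_0$, so every $\Lambda_j\ge\det A\ge c$. Taking $W=\operatorname{diag}(\lambda_j)$ gives $\|\tilde L-\log A\|\le Cn^{-1/2}$. The principal logarithm is Lipschitz near the compact set $\exp\mathcal G_\gamma$, and $\log P_0=L_0$. Thus $d(\theta,L_0)\le Cr$. ∎

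### A.3 Proofs of Theorems

**Proof of Theorem 1.** By (7), the laws of the data under the two queues are within total variation distance $1/4$. The same is then true of the laws of the run. Under $L^{(\rho)}$, both validity events therefore occur together with probability at least $0.9+0.9-0.25-1>1/2$. On their intersection the run stays in $\mathcal A=\{d(\theta,L^{(\rho)})\le\epsilon\}$ and brackets both values of $\lambda_2$.

By (3), the corresponding values of $u_2$ are $u(\rho)$ and $u(\rho')$, where $u(t)=-t+2\sqrt t\cos(\pi/m)$. We have $\rho'\le2\rho$ and $\cos(\pi/m)\ge1/2$. For small $c$ this gives $u(\rho')\le3\sqrt\rho$ and

$$D=u(\rho')-u(\rho)\ge\tfrac14(mn\rho)^{-1/2}.$$

Note also that $\epsilon\le c\sqrt\rho$.

For (i), take $f=\min(u_2,4\sqrt\rho)$. Its range is at least $D$ on the event above. By Lemma 2(ii), we may apply Lemma 3 with $w=\epsilon(C\rho)^{(m-2)/2}$. Since $\sqrt m\le2^{(m-1)/2}$, we have $D/(12w)\ge R$ for small $c$. Both conclusions follow.

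For (ii), take $f=\min(u_2-\bar u,4\sqrt\rho)$. By Lemma 2(i), its range is at least $D-C\epsilon/\sqrt m$. This is at least $D/2$, because $D\ge m^{-1/2}n^{-1/4}/4$. A state of $\mathcal A$ with $f<4\sqrt\rho$ has $u_2\le5\sqrt\rho$. So Lemma 2(iii) allows $w=C\epsilon n^{-1/4}$, and Lemma 3 gives the result.

For (iii), divide $[\rho,\rho']$ into $q$ equal parts with endpoints $\rho_0,\dots,\rho_q$. Let $\theta_i$ be the decomposition of $L^{(\rho_i)}$ from Lemma 4(i). For $i<q$, let $\theta_i'$ be $\theta_i$ with $\lambda_2$ raised to its value in $\theta_{i+1}$. This changes $\lambda_2$ by at most $C(n\rho)^{-1/2}/q$, and so changes $\tilde L$ and $\tilde P$ by at most $C_m\rho^{-(m-1)/2}/(q\sqrt n)$. This is at most $\epsilon/2$ for $q=\lceil C_m'R\rceil$. Each $\theta_i$ is within $\epsilon/2$ of both queues when $\epsilon\ge C_mn^{-1/2}$. Hence $\theta_0,\theta_0',\theta_1,\dots,\theta_q$ is a valid single-site run with $T=q$.

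Now let $\Pi$ be uniform on these $2q+1$ states, with $i$ kept as an auxiliary coordinate. Alternate Gibbs draws of $\Lambda_2$ and of all other coordinates. The rank of $\lambda_2$ performs a nearest-neighbor walk on $\{0,\dots,q\}$, moving each way with probability $1/4$ at interior points. It visits both ends within $Cq^2$ sweeps with probability at least $0.9$. ∎

**Proof of Theorem 2.** Let $\phi,\psi$ be the eigenvectors of $\lambda_2$ in an exact decomposition of $L_0$, and put $v=(I-J)\phi$. Since $\pi_0^\top\phi=0$, we have $\phi=(I-\mathbf 1\pi_0^\top)v$, so $\|\phi\|\le2\sqrt m\|v\|$. The matrix $E=\psi v^\top/(\|\psi\|\|v\|)$ satisfies

$$E\mathbf 1=0,\qquad\|E\|_\infty\le\sqrt m,\qquad\psi^\top E\phi=\|\psi\|\|v\|\ge\frac{\kappa}{2\sqrt m}.$$

Let $L_n=L_0+tE$ with $t=\{p_*/(8mn)\}^{1/2}$. For large $n$ this is a generator with distinct real eigenvalues. By (6), the two laws of the data are within total variation distance $1/4$. The two values of $\lambda_2$ differ by $t\psi^\top E\phi+O(t^2)$, which is at least $D=t\kappa/(4\sqrt m)$.

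By Lemma 1, $\phi_2\psi_2^\top=\Lambda_2^{-1}S_2\tilde P$ tends to $\phi\psi^\top$ as $d(\theta,L_0)\to0$. So $\|\phi_2\|\|\psi_2\|\ge\kappa/2$ on $\mathcal A=\{d(\theta,L_0)\le\epsilon\}$ when $\epsilon_0$ is small. If two states of $\mathcal A$ differ only in $\Lambda_2$, then

$$|\lambda_2-\lambda_2'|\,\|\phi_2\|\|\psi_2\|=\|\tilde L-\tilde L'\|_F\le2\epsilon.$$

As in the previous proof, Lemma 3 applies, now with $f=\lambda_2$ and $w=4\epsilon/\kappa$. ∎

**Proof of Theorem 3.** Put $r=n^{-2/(m+2)}$ and $M=nr^2=r^{-(m-2)/2}$. Then $M\ge n^{1/5}$, so $\log n\le5M$.

For (i), let $\rho\le r$, and write $P_\rho,P_r$ for the transition matrices of the two queues. Integrating over the matrices $(1-1/n)\hat P+P'/n$, with $P'$ stochastic, shows that $\int\mathcal L(P)\,dP\ge n^{-m^2}\mathcal L(\hat P)/4$. The ratio $\int\mathcal L(P)\,dP/\mathcal L(P_\rho)$ has mean one. By Markov's inequality, $\ell_n(P_\rho)\le Cm^2\log n$ with probability at least $1-1/n$. By (6) and (7),

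$$\ell_n(P_r)-\ell_n(P_\rho)\le mM/8+\log n$$

with probability at least $1-1/n$.

Apply Lemma 5 to the decomposition of $L^{(r)}$ from Lemma 4(i), for which $\mathcal E^*\le Cm^3M$ on these events. Since $U\le\mathcal E$,

$$\mathbb E\,\Pi_n\{U>Cm^3M\}\le3/n. \tag{11}$$

Now suppose $\rho\le c_1r$ and $d(\theta,L^{(\rho)})\le c_1\min(1,\sqrt m\,r)$. Lemma 2(i) applies with $s\le2c_1r$. Together with Lemma 1 and (8), it gives

$$U\ge c'\{c/(2c_1)\}^{(m-2)/2}M.$$

For small $c_1$ this exceeds $Cm^3M$ for every $m\ge3$. So (11) proves (i).

For (ii), take $\theta^*$ from Lemma 4(ii). On $\Omega_n$, Lemma 6(i) gives $\mathcal E^*\le CM$. By Lemma 5, $\mathcal E\le CM$ with $\Pi_n$-probability at least $1-1/n$. Lemma 6(ii) completes the proof. ∎

**Proof of Theorem 4.** Put $M=n\delta^4=\delta^{-(k-1)}$, and note that $\delta^2\ge n^{-2/5}$.

*Part (i).* Repeat the last argument with $r=\delta^2$ and the Jordan bound in Lemma 4(ii). With expected $\Pi_n$-probability tending to one, $U\le CM$ and $d(\theta,L_0)\le C\delta^2$.

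For the lower bound, let $\lambda^0$ be an eigenvalue of $L_0$ with a Jordan block of size $k$. It is non-zero, since $L_0$ is irreducible. Suppose $d(\theta,L_0)\le\epsilon$ with $\epsilon$ small, and let $Q(B)$ be the Riesz projection of $B$ onto its eigenvalues near $\lambda^0$. Sums below run over these eigenvalues. The function $\operatorname{tr}\{(B-\lambda^0I)^2Q(B)\}$ is analytic and vanishes at $L_0$. By Lemma 1,

$$\sum_j(\lambda_j-\lambda^0)^2\le C\epsilon.$$

On the other hand, $(B-\lambda^0I)^{k-1}Q(B)=\sum_j(\lambda_j-\lambda^0)^{k-1}S_j$ is close to its non-zero value at $L_0$. The $\lambda_j$ are real, so $\max_j\|S_j\|\ge c\epsilon^{-(k-1)/2}$. By Lemma 1 and (8), $U\ge c\epsilon^{-(k-1)/2}$. Together with $U\le CM$, this forces $\epsilon\ge c\delta^2$.

*Part (ii).* Write $N^0=S$, and let $\mathcal T$ be the space of real matrices with zero row sums. The functionals $E\mapsto\operatorname{tr}(N^lE)$, $0\le l<k$, are linearly independent on $\mathcal T$. Indeed, $S\mathbf 1=0$, so $ES\in\mathcal T$ for every $E$. Also $\operatorname{tr}(N^lES)=\operatorname{tr}(N^lE)$, and $N^0,\dots,N^{k-1}$ are linearly independent. Hence $E_0$ exists, is unique and is non-zero.

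Each product in (4) is the exponential of a convex function on $\{y_1>\dots>y_k\}$, and $\|y\|^4$ is strictly convex. Moreover $F$ diverges at the boundary of this set and at infinity. So $F$ has a unique minimizer $y^*$. The second term of $F$ is translation invariant, so $\sum_jy_j^*=0$.

For $A$ near $P_0$, let $S(A)$ be the Riesz projection onto the $k$ eigenvalues near $\mu$. Let $s_l(A)=\operatorname{tr}\{(A-\mu I)^lS(A)\}$ be the power sums of their distances from $\mu$, taken with sign. Differentiating the contour integral for $s_l$ gives

$$s_l(P_0+E)=l\operatorname{tr}(N^{l-1}E)+O(\|E\|^2),\qquad1\le l\le k. \tag{12}$$

If $A$ is diagonalizable with real eigenvalues $\mu+\delta y_j$ near $\mu$ and corresponding rank-one projections $S_j$, then

$$\delta^{k-1}S_j\prod_{i\ne j}(y_j-y_i)=S(A)\prod_{i\ne j}\{A-(\mu+\delta y_i)I\}\to N^{k-1}\qquad\text{as }A\to P_0. \tag{13}$$

We first construct a parameter with energy $M\{F(y^*)+o(1)\}$. Let $\tau=\operatorname{tr}(SE^*)/k$. By (12) and the constraints on $E_0$, the values $s_1,\dots,s_k$ at $P_0+\delta^2E^*$ are within $O(\delta^3)$ of the power sums of the numbers $\delta y_j^*+\delta^2\tau$. The derivative of $(s_1,\dots,s_k)$ at $P_0$ maps $\mathcal T$ onto $\mathbb R^k$. By the implicit function theorem there is a stochastic matrix

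$$P^*=P_0+\delta^2E^*+O(\delta^3)$$

for which these power sums agree exactly. Its eigenvalues near $\mu$ are then $\mu+\delta y_j^*+\delta^2\tau$. Its other eigenvalues remain simple, real and positive, with bounded projections. Also $\log P^*$ is a generator whose off-diagonal entries are bounded below. Take its exact decomposition $\theta^*$, rescaled as after (8). Lemma 6(i) and (13) give $\mathcal E^*/M\to F(y^*)$ uniformly on $\Omega_n$.

By Lemma 5, it remains to prove the claimed limits along any sequence of data in $\Omega_n$ and parameters with $\limsup\mathcal E/M\le F(y^*)$. By Lemma 6(ii), $E_n=(P-P_0)/\delta^2$ is bounded and

$$A=\Phi\Lambda\Phi^{-1}=P_0+\delta^2E_n+o(\delta^2).$$

Put $y_j=(\Lambda_{(j)}-\mu)/\delta$. From (12) with $l=2$ we get $\|y\|^2=2\operatorname{tr}(NE_n)+o(1)$, so $y$ is bounded. For $3\le l\le k$ we then have $s_l(A)=O(\delta^3)$, so $\operatorname{tr}(N^{l-1}E_n)\to0$.

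Let $(E,y)$ be any subsequential limit. Then $E\in\mathcal T$, $\operatorname{tr}(NE)=\|y\|^2/2$ and $\operatorname{tr}(N^lE)=0$ for $2\le l<k$. Hence $\mathcal I(E)\ge\|y\|^4\mathcal I(E_0)$, with equality only if $E=\|y\|^2E_0$. Lemma 6, (8) and (13) show that $y$ has distinct coordinates and that, along the subsequence,

$$F(y^*)\ge\liminf\frac{\mathcal E}M\ge\frac{\mathcal I(E)}2+\frac{\|N^{k-1}\|}{\sigma_\phi\sigma_\psi}\sum_j\prod_{i\ne j}\frac1{|y_i-y_j|}\ge F(y)\ge F(y^*).$$

Equality holds throughout, so $y=y^*$ and $E=E^*$. ∎
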